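# Blind Recovery of Shuffled Signal Domains at the Total Correlation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to recover the domain of a signal from sensors whose positions are unknown? We answer this to first order when $N$ sensors read a stationary random field through one unknown permutation. The field may be discrete or continuous and need not be Markov. We assume that it is mixing of all orders, at any rate, and that it does not split into independent fields on the cosets of a proper subgroup. The answer is $(\log N)/\tau$, where $\tau$ is the total correlation per site.

With fewer samples by any constant factor, no estimator finds a positive fraction of the neighboring pairs, even if it knows the law. With more by any constant factor, on a cube in $\mathbb Z^d$ with $d\ge2$, one algorithm without tuning parameters finds $d$ and the coordinates of all but $o(N)$ sensors, up to an affine automorphism of the lattice. It does not know the law, and it runs in polynomial time with an exponent that depends on the field and the factor. On Følner windows in any finitely generated torsion-free amenable group, the same threshold governs the recovery of a Cayley graph. For independent blocks from finite-alphabet sources of this kind, the result proves Shannon's estimate of the unicity distance of a transposition cipher.

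## 1 Introduction

Convolution, interpolation and most other operations on a signal require knowing where each measurement was taken. When the positions are lost, they must be inferred from the statistics of the measurements. This problem appears in the cryptanalysis of transpositions (Shannon, 1949), in robots with uninterpreted sensors (Pierce & Kuipers, 1997), and in learning from shuffled pixels (Le Roux et al., 2007).

A recent approach recovers the domain by training for stationarity and low total correlation (Anonymous, 2026; see also Efe & Ozakin, 2026). Its analysis allows linear mixing, but it works with the exact distribution of a non-Gaussian Markov field on a prescribed torus. It also assumes that there are no extra symmetries and no aliased solutions. It does not say how much data recovery needs, and it leaves open boundaries and unknown groups untreated.

We settle these three questions when the measurement is a permutation, as in that work's pixel-shuffling and permuted Ising benchmarks. Total correlation, used there as a training loss, turns out to determine the sample complexity exactly. For stationary fields that satisfy the mixing and irreducibility assumptions of Section 3, the contributions are the following.

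- **An all-or-nothing threshold.** Below $(\log N)/\tau$ samples, a vanishing fraction of the neighbor relation can be found. Above it, almost all of a Cayley graph of the unknown group can be found (Theorems 1 and 2).
- **Blind coordinates at the threshold.** On cubes in $\mathbb Z^d$ with $d\ge 2$, a polynomial-time algorithm attains the threshold and returns global coordinates for almost every sensor. It knows neither $d$ nor the law (Theorem 3).
- **The equivocation curve.** To first order, the remaining uncertainty about the permutation decreases linearly in the number of samples until it vanishes (Theorem 4).

## 2 Related Work

**Domain and structure learning.** Le Roux et al. (2007) embed pixels using pairwise correlations. Structure learning recovers bounded-degree Ising graphs from $O(\log N)$ samples (Bresler, 2015). Our results identify the leading constant and need no Markov property. They also cover fields in which every two sites are independent.

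**Unicity distance.** Shannon (1949) estimated the ciphertext needed to break a cipher as the key entropy divided by the source redundancy. He derived this for a random cipher model, studied further by Hellman (1977). He applied it to transpositions after discounting the letter frequencies, which a transposition preserves. For period $N$ this gives about $(\log N)/\tau$ blocks. Counting shows that this many blocks are needed to determine the key. We know of no earlier proof that they suffice to determine almost all of its neighbor relation for general mixing sources, or that fewer blocks reveal almost none of it.

**Planted matching and assembly.** Sharp thresholds are known for database alignment (Cullina et al., 2018) and for hidden cycles and nearest-neighbor graphs with independent edge weights (Bagaria et al., 2020; Ding et al., 2020). Shotgun assembly starts from patches whose internal geometry is given (Mossel & Ross, 2019; Gaudio et al., 2026). The closest result is that of Wang & Hu (2026). For separately shuffled views of a collection of objects, they show that multivariate mutual information determines which views can be matched. A random field has no view labels and does not split into independent objects. We must show that the matching thresholds of all pairs of sites collapse to one number, and then assemble the matches globally. Comparing two posterior samples, as our lower bound does, is standard in work on all-or-nothing transitions (see Lee et al., 2025).

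**Multivariate information.** The statistic $\kappa$ used below is the multivariate mutual information of Chan et al. (2015), which originates in Csiszár & Narayan (2004). Its merging properties (Lemma B.1) are known from Narayanan (1991) and Chan et al. (2016). Raman & Varshney (2017) use empirical partition information for universal clustering and registration.

## 3 Problem Setting

Logarithms are natural, $D$ is Kullback–Leibler divergence, and $\|\cdot\|$ is the $\ell^1$ norm. "With high probability" means with probability tending to one as $N\to\infty$.

**Domain.** Sites are elements of a group $\Gamma$ with identity $e$. We use a left-invariant word metric, with balls $B_R(x)$. The sensors occupy a window $\Lambda\subset\Gamma$ of $N$ sites, and limits are taken along a sequence of windows.

**Assumption 1 (Domain).** *The group $\Gamma$ is infinite, finitely generated and torsion-free. For each fixed $R$, all but $o(N)$ sites $x\in\Lambda$ satisfy $B_R(x)\subset\Lambda$.*

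Such windows are called Følner windows, and they exist exactly when $\Gamma$ is amenable. Cubes in $\mathbb Z^d$ are the main example. Their boundaries are open.

**Latent field.** Let $F=(F_x)_{x\in\Gamma}$ be a real random field whose law is invariant under left translations and does not depend on $N$. Write $P_S$ for its law on a finite set $S$. The *level-$k$ quantizer* clips a number to $[-k,k]$ and rounds it down to a multiple of $2^{-k}$. Write $P^k_S$ for the quantized law.

**Assumption 2 (Mixing of all orders).** *For every level $k$ and all finite sets $S_1,\dots,S_r$, the joint quantized law on $g_1S_1,\dots,g_rS_r$ tends to $\bigotimes_jP^k_{S_j}$ as the mutual distances of $g_1,\dots,g_r$ tend to infinity.*

**Assumption 3 (Irreducibility).** *There is no proper subgroup such that the restrictions of $F$ to its left cosets are jointly independent.*

Without Assumption 3, the cosets can be shifted separately without changing the law. The assumption holds, for instance, if $F_e$ and $F_s$ are dependent for every $s$ in a generating set.

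**Data model.** Let $F^{(1)},\dots,F^{(n)}$ be independent copies of $F$, and let $\pi:\{1,\dots,N\}\to\Lambda$ be an independent uniform bijection. The data $X$ are
$$X^{(t)}_i=F^{(t)}_{\pi(i)},\qquad 1\le i\le N,\quad 1\le t\le n.$$
Here $F$ is what the sensors output, so it may already include a common filter, nonlinearity or noise. We assume throughout that
$$(\log N)/n\longrightarrow\gamma\in[0,\infty].$$

**Total correlation rate.** Define
$$T(S):=D\Big(P_S\,\Big\|\,\bigotimes_{x\in S}P_{\{x\}}\Big),\qquad \tau:=\sup_S\frac{T(S)}{|S|}\in[0,\infty].\tag{1}$$
For a finite alphabet, $\tau=H(F_e)-h$, where $h$ is the entropy per site (Lemma B.2). The regime $\gamma<\tau$ is the one with more than $(\log N)/\tau$ samples.

**Layouts.** When $\Gamma=\mathbb Z^d$, a *layout* is a partial map $\lambda$ from sensors to $\mathbb Z^d$. Its *overlap* is
$$\max_A\ \frac1N\,\big|\{i:\pi(i)=A(\lambda(i))\}\big|,$$
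where $A$ ranges over the maps $x\mapsto Mx+v$ with $M\in\mathrm{GL}_d(\mathbb Z)$ and $v\in\mathbb Z^d$.

## 4 Methodology

The method has two parts. The first builds a graph on the sensors from their joint statistics. The second reads coordinates from the local symmetries of that graph.

### 4.1 Cohesion Graph

Let $Q$ be a law of finitely valued variables indexed by a finite set $S$, and let $\mathcal P$ be a partition of $S$. Define
$$I_Q(\mathcal P):=\sum_{C\in\mathcal P}H(Q_C)-H(Q),\qquad \kappa(Q):=\min_{|\mathcal P|\ge2}\frac{I_Q(\mathcal P)}{|\mathcal P|-1}.\tag{2}$$
We call $S$ *$\theta$-cohesive* under $Q$ if $\kappa(Q)>\theta$. Singletons count as cohesive.

Let $\hat P^k_S$ be the empirical law of the $n$ quantized readings of a set $S$ of sensors. For $u\in(0,1)$, the *cohesion graph* $\hat G_k$ joins two sensors if they belong to a set $S$ with
$$|S|\le k\quad\text{and}\quad\kappa(\hat P^k_S)>\theta_N:=\frac{\log N}{n}+\frac uk.$$
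For fixed $k$ it can be built with $O(nN^k)$ operations.

### 4.2 Coordinates from Charts

Set $L=\lfloor\log\log N\rfloor$. Fix an enumeration of the Cayley graphs $G'$ of the groups $\mathbb Z^p$, $p\ge0$, with respect to finite symmetric generating sets.

Given $G'$, let $W$ be its ball of radius $L$ about $0$. A *chart* is an injection $\phi$ from $W$ to the sensors that takes edges of $G'$ to edges of $\hat G_k$. Its *center* is $\phi(0)$. A chart $\phi'$ is a *$j$-successor* of $\phi$ if $\phi'(x)=\phi(x+e_j)$ whenever both sides are defined, where $e_j$ is the $j$-th basis vector. The *chart graph* joins each chart to its successors.

**Algorithm 1 (Blind coordinate recovery).** Draw $u$ uniformly from $(0,1)$. For $k=2,3,\dots$:

1. Build $\hat G_k$.
2. Among the first $L$ graphs of the enumeration, find the first whose rooted ball of radius $L$ is isomorphic to that of more than $N/2$ sensors in $\hat G_k$. If there is none, or if its dimension is $p\le1$, go to the next $k$.
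3. Take a component of the chart graph with the most distinct centers. If it has at most $2N/3$ centers, go to the next $k$.
4. Choose a rooted spanning tree of this component. Set $t=0$ at the root, and set $t(\phi')=t(\phi)+e_j$ along each tree edge on which $\phi'$ is a $j$-successor of $\phi$.
5. For each center $i$, set $\lambda(i)=t(\phi)$ for any one chart $\phi$ of the component centered at $i$. Return $p$ and $\lambda$.

## 5 Recovery Threshold and Interpretation

We state the results and explain the mechanism here. Appendices A–E contain the proofs.

**Theorem 1 (No recovery below the threshold).** *Under Assumptions 1 (domain) and 2 (mixing), let $\gamma>\tau$. The following hold for all estimators, including those that know $\Gamma$, $\Lambda$ and the law of $F$.*

*(a) Fix $R$. If an estimator outputs $O(N)$ pairs of distinct sensors, the expected number of these pairs at true distance at most $R$ is $o(N)$.*

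*(b) If $\Lambda$ is a cube in $\mathbb Z^d$, the expected overlap of any estimated layout tends to zero.*

**Theorem 2 (Recovery of a Cayley graph).** *Under Assumptions 1–3, let $\gamma<\tau$. There is a $k_0$, depending on the field and on $\gamma$, with the following property. For each $k\ge k_0$ and all but countably many $u$, there is a Cayley graph $G$ of $\Gamma$, of finite degree and containing all pairs at distance one, such that with high probability $\pi(\hat G_k)$ differs from $G|_\Lambda$ in $o(N)$ edges.*

**Theorem 3 (Blind recovery of coordinates).** *Let $\Lambda$ be a cube in $\mathbb Z^d$ with $d\ge2$. Under Assumptions 2 (mixing) and 3 (irreducibility), let $\gamma<\tau$. With high probability, Algorithm 1 stops after at most $(nN)^c$ operations and returns $p=d$ and a layout of overlap $1-o(1)$. The constant $c$ depends on the field and on $\gamma$.*

**Theorem 4 (Equivocation).** *Under Assumptions 1 (domain) and 2 (mixing), if $0<\tau<\infty$, then for every $\gamma\in[0,\infty]$,*
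$$\frac{H(\pi\mid X)}{N\log N}\longrightarrow\max\Big\{0,\ 1-\frac\tau\gamma\Big\}.$$

**Why cohesion is the right test.** A set made of $r$ distant pieces can be chosen in about $N^r$ ways. It shows empirical information $I$ between the pieces with probability about $e^{-nI}$. If every additional piece must bring more than $(\log N)/n$ nats, then false sets are much rarer than the roughly $N$ translates of a true set.

**Collapse to one threshold.** In a general system, different pairs become matchable at different sample sizes. Stationarity rules this out. Proposition B.3 shows that for *every* two distinct sites $x,y$,
$$\sup_{k,\ S\ni x,y}\kappa(P_S^k)=\tau.\tag{3}$$
Overlapping translates of one cohesive set build arbitrarily large cohesive sets. These sets then accumulate enough information to merge, however weak their coupling is.

**From local to global.** A graph with $o(N)$ wrong edges can still be torn along a long seam. We prove that the errors of $\hat G_k$ occur only in clusters of bounded size (Proposition D.1). In two or more dimensions, such clusters can neither tear a chart nor block the passage from one chart to another.

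## 6 Examples

These examples evaluate the asymptotic threshold. They are not simulations.

**Markov chains.** For a stationary, irreducible, aperiodic finite chain that is not i.i.d., $\tau=I(F_0;F_1)$.

**Critical Ising model.** On $\mathbb Z^2$ the critical Gibbs measure is unique, hence tail trivial and mixing of all orders (Georgii, 2011). Onsager's (1944) solution gives $h\approx0.3065$, so $\tau\approx0.3867$. The threshold is about $2.59\log N$ samples. Two neighboring spins share about $0.2767$ nats, so that pair alone becomes cohesive only at about $3.61\log N$.

**Gaussian fields.** Suppose the field on $\mathbb Z^d$ has spectral density $f$ and that the support of its covariance generates $\mathbb Z^d$. The prediction formula of Helson & Lowdenslager (1958) gives
$$\tau=\tfrac12\Big(\log\int f-\int\log f\Big),$$
with integrals taken against normalized measure on the frequency torus. For a band-limited field $\tau=\infty$, so $\varepsilon\log N$ samples suffice for every $\varepsilon>0$.

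**A field with independent pairs.** Let $\xi_x$, $x\in\mathbb Z^2$, be independent fair bits. Code $F_x=(\xi_x,\ \xi_{x+e_1}\oplus\xi_{x+e_2})$ as a number in $\{0,1,2,3\}$. Any two sites are independent, so pairwise laws say nothing about the layout. The triple $F_0,F_{e_1},F_{e_2}$ is dependent, which gives irreducibility. Here $\tau=\log2$, and the threshold is $\log_2N$.

## 7 Discussion

For shuffled stationary fields that are mixing and irreducible, one number determines when the domain becomes recoverable. On $\mathbb Z^d$ with $d\ge2$, neither ignorance of the law and dimension nor a restriction to polynomial time changes that number.

The results have limits. They do not cover dense linear mixing. They are asymptotic and allow $o(N)$ misplaced sensors. The running-time exponent may be large near the threshold. For $d=1$ and for general groups we prove only recovery of a Cayley graph, with $k$ chosen large enough. With torsion, or with several channels per site as in bit scrambling, cohesive sets can stop growing at a finite size, and the proof of (3) does not apply.

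## AI Use Statement

This paper was written by an AI model. Its proofs have not been refereed or formally verified.

# Theoretical Analysis

## A Overview of the Analysis

### A.1 Preliminaries

Let $T_k(S)$ be the total correlation of $P_S^k$. When a level is fixed we omit the superscript $k$. For disjoint sets, $I(C_1,\dots,C_j)$ denotes (2) for the corresponding partition of their union. It is the divergence between the joint law and the product of the block laws. By data processing, it cannot decrease when the blocks are enlarged or the level is raised.

We use the following published facts.

- **Divergence** (Cover & Thomas, 2006; Gray, 2011). On a finite alphabet, $D$ is jointly lower semicontinuous and $D(Q\|P)\ge\frac12\|Q-P\|^2$. Since the quantizers refine one another and generate the Borel sets, $T_k(S)\uparrow T(S)$.
- **Types** (Cover & Thomas, 2006). The empirical law $\hat P$ of $n$ independent draws from a law $P$ on $a$ letters satisfies $\Pr(D(\hat P\|P)\ge t)\le(n+1)^ae^{-nt}$.
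- **Shearer's inequality** (Chung et al., 1986). If a family of index sets covers every index at least $j$ times, the sum of their entropies is at least $j$ times the joint entropy.
- **Sunflowers** (Erdős & Rado, 1960). For all $k$ and $j$, every sufficiently large family of distinct sets of size at most $k$ contains $j$ sets whose pairwise intersections all coincide.
- **Rigidity** (Ryabchenko, 2007; Morris et al., 2016, Theorem 1.3). An isomorphism between connected Cayley graphs of finite degree on torsion-free abelian groups is a group isomorphism followed by a translation.

Fix a finite set $V\subset\Gamma$. Under Assumption 1, there are $N-o(N)$ elements $g$ with $gV\subset\Lambda$, and these translates cover all but $o(N)$ sites exactly $|V|$ times. So for variables $Y_x$ that each take at most $a$ values,
$$H(Y_\Lambda)\le\frac1{|V|}\sum_{g:\,gV\subset\Lambda}H(Y_{gV})+o(N)\log a.\tag{4}$$
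The same holds for conditional entropies.

### A.2 Two Estimates

**Lemma A.1 (Decoupling).** *Under Assumption 2 (mixing), fix a level, an integer $K$ and $\eta>0$. There is an $R$ such that, whenever $|U|\le K$ and the blocks of a partition $\mathcal P$ of $U$ are more than $R$ apart, we have $\|P_U-\bigotimes_{C\in\mathcal P}P_C\|\le\eta$, and every law $Q$ indexed by $U$ satisfies*
$$D(Q\|P_U)\ge I_Q(\mathcal P)+\frac12\sum_{C\in\mathcal P}\|Q_C-P_C\|^2-\eta.$$

*Proof.* Take a sequence of counterexamples with $R\to\infty$, and label the points of each $U$. Pass to a subsequence on which the labeled partition is constant and $Q$ converges to some $Q^*$. Arrange also that each pair of points $x,y$ either has constant offset $x^{-1}y$ or has distance tending to infinity.

The classes of points with constant offsets are translates of fixed sets, and each class lies in one block. By mixing, both $P_U$ and $\bigotimes_CP_C$ converge to the product $P^*$ of the class laws. So the first inequality eventually holds. Moreover,
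$$\liminf D(Q\|P_U)\ge D(Q^*\|P^*)=I_{Q^*}(\mathcal P)+\sum_CD(Q_C^*\|P_C^*).$$
Pinsker's inequality and continuity show that the second inequality eventually holds too. This is a contradiction. ∎

Set $R_N=\sqrt{\log N}$. The *pieces* of a finite set of sites are its connected components when sites at distance at most $R_N$ are joined. For sets of bounded size, Lemma A.1 applies to the partition into pieces with $\eta=o(1)$. We write $\hat P_U$ for the empirical law of the quantized samples on the sites $U$.

**Lemma A.2 (Counting).** *Let $\gamma<\infty$, and fix a level and an integer $K$. The expected number of tuples $U$ of at most $K$ distinct sites of $\Lambda$ that have $r$ pieces and satisfy $D(\hat P_U\|P_U)\ge t$ is at most $e^{n(\gamma r-t+o(1))}$, uniformly in $t$.*

*Proof.* Choose one site in each piece. Every other site is within distance $KR_N$ of a chosen one. Balls grow at most exponentially, so there are at most $N^re^{O(R_N)}=e^{n(\gamma r+o(1))}$ tuples. Apply the bound for types to each. ∎

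## B Analysis of Cohesion

The first lemma is the known merging property of multivariate information. We include its short proof.

**Lemma B.1 (Merging).** *Fix a law of finitely valued variables and a number $\theta>0$.*

*(a) Let $\mathcal P$ partition $U$. Call two blocks adjacent if a $\theta$-cohesive subset of $U$ meets both. If this connects all the blocks, then $I(\mathcal P)\ge\theta(|\mathcal P|-1)$, strictly when $|\mathcal P|\ge2$.*

*(b) The union of two intersecting $\theta$-cohesive sets is $\theta$-cohesive.*

*(c) If $C_1,\dots,C_r$ are disjoint $\theta$-cohesive sets and $I(C_1,\dots,C_r)>\theta(r-1)$, then the union of some two or more of them is $\theta$-cohesive.*

*Proof.* Put $\Phi(\mathcal P)=\sum_{C\in\mathcal P}(H(C)-\theta)$, so that
$$\Phi(\mathcal P)-\Phi(\{U\})=I(\mathcal P)-\theta(|\mathcal P|-1).$$
Suppose a cohesive set $S$ meets exactly the blocks $C_1,\dots,C_j$, with $j\ge2$. Merging these blocks lowers $\Phi$ by
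$$I(C_1,\dots,C_j)-\theta(j-1)\ \ge\ I(C_1\cap S,\dots,C_j\cap S)-\theta(j-1)\ >\ 0.$$
In (a), repeated merging ends at $\{U\}$, which proves the claim. Part (b) follows by applying (a) to every partition of the union.

For (c), let $U=\bigcup_jC_j$, and take a minimizer of $\Phi$ with as many blocks as possible. Each block is cohesive, since otherwise it could be split without raising $\Phi$. Each $C_j$ lies in one block, since otherwise merging would lower $\Phi$. Finally, the minimizer is not $\{C_1,\dots,C_r\}$, because $\{U\}$ has smaller $\Phi$. ∎

**Lemma B.2 (Windows attain the rate).** *Under Assumption 1 (domain), for every $\tau'<\tau$ there is a level $k$ with $T_k(\Lambda)/N>\tau'$ for all large $N$.*

*Proof.* Choose $V$ and $k$ with $T_k(V)/|V|>\tau'$. Applying (4) to the quantized field gives $T_k(\Lambda)\ge NT_k(V)/|V|-o(N)$. ∎

**Proposition B.3 (Collapse of thresholds).**

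*(a) Under Assumption 1 (domain), $T(S)\le\tau(|S|-1)$ for every finite $S$ with $|S|\ge2$.*

*(b) Under Assumptions 1–3, if $0<\theta<\tau$, then any two sites lie in a finite set that is $\theta$-cohesive at some level.*

*Together these statements give (3).*

*Proof of (a).* Otherwise $T_k(S)>\theta(|S|-1)$ for some level $k$ and some $\theta>\tau$. Lemma B.1(c), applied to singletons, gives a cohesive set $S'$ with at least two sites. After a translation, $S'$ contains $e$ and some $g\ne e$.

The sets $g^iS'$ and $g^{i+1}S'$ intersect, so $U_j=\bigcup_{i=0}^jg^iS'$ is cohesive. Since $g$ has infinite order, $|U_j|\to\infty$. But $\theta(|U_j|-1)<T_k(U_j)\le\tau|U_j|$, which is impossible for large $j$.

*Proof of (b).* Call two sites equivalent if they lie in a finite set that is $\theta$-cohesive at some level. Raising the level preserves cohesion, so Lemma B.1(b) makes this an equivalence relation. It is invariant under left translations. Its classes are therefore the left cosets of a subgroup $\Gamma_0$.

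For nonempty finite sets $C_1,\dots,C_v$ in distinct cosets, at any level,
$$I(C_1,\dots,C_v)\le\theta(v-1).\tag{5}$$
Indeed, at a high enough level each $C_j$ can be enlarged to a cohesive set within its coset. If (5) failed, Lemma B.1(c) would then give a cohesive set meeting two cosets.

If $\Gamma_0$ were trivial, (5) would give $\tau\le\theta$. So $\Gamma_0$ is nontrivial, and hence infinite. Suppose that $\Gamma_0\ne\Gamma$. We will contradict (5).

*A dependent pattern.* By irreducibility there are a level and a finite set $S$ whose nonempty intersections $S_1,\dots,S_r$ with the cosets are not jointly independent. Choose $r$ minimal. Then
$$\delta:=\min_jI(S_j,\ S\setminus S_j)>0.$$
Fix an integer $\ell$ with $\ell\delta/r>\theta+1$. Lemma A.1 and continuity of entropy give an $R$ with the following property. For at most $\ell$ translates of $S$ that are more than $R$ apart, every mutual information between subsets of their union is within $1$ of the value it would have if the translates were independent.

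*Cosets that meet many copies of the pattern.* Form a hypergraph whose vertices are the cosets meeting $\Lambda$. For each $g$ with $gS\subset\Lambda$, add an edge consisting of the $r$ cosets that $gS$ meets. There are $N-o(N)$ edges.

There are only $o(N)$ vertices. To see this, take any finite nonempty $\Gamma_1\subset\Gamma_0$. All but $o(N)$ sites $x\in\Lambda$ have $x\Gamma_1\subset\Lambda$, so at most $N/|\Gamma_1|+o(N)$ cosets meet $\Lambda$.

For any fixed $\Delta$ and large $N$, repeatedly deleting vertices of degree below $\Delta$, together with their edges, therefore leaves a nonempty hypergraph. Each translate of $S$ is within distance $R$ of boundedly many others. So for large $\Delta$ we can choose, at each remaining vertex, $\ell$ edges whose translates are more than $R$ apart.

*Adding up the information.* Let $C_1,\dots,C_v$ be the intersections of the remaining cosets with the union of the remaining translates. Order these sets uniformly at random. By the chain rule, $I(C_1,\dots,C_v)$ is the sum of the mutual informations between each set and its predecessors.

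If a vertex comes last in $j$ of its $\ell$ chosen edges, its term is at least $j\delta-1$. The expectation of $j$ is $\ell/r$. Hence
$$I(C_1,\dots,C_v)\ge v(\ell\delta/r-1)>\theta v,$$
which contradicts (5). ∎

## C Analysis Below the Threshold

Let $\pi'$ be a second draw from the posterior law of $\pi$, conditionally independent of $\pi$ given $X$. Set $\sigma=\pi\circ(\pi')^{-1}$, a permutation of $\Lambda$. Call a site $x$ *$R$-shared* if some other site $x'$ is within distance $R$ of $x$ and $\sigma(x')$ is within distance $R$ of $\sigma(x)$.

**Proposition C.1 (Posterior draws share few neighbors).** *Under Assumptions 1 (domain) and 2 (mixing), let $\tau<\gamma<\infty$. Then $H(\pi\mid X)=nN(\gamma-\tau+o(1))$. For every fixed $R$, the expected number of $R$-shared sites is $o(N)$.*

*Proof. Lower bound on the entropy.* Let $\nu$ be the law of $nN$ independent copies of $F_e$. Then
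$$I(\pi;X)\le\mathbb E\,D(P_{X\mid\pi}\|\nu)=nT(\Lambda)\le nN\tau,$$
and consequently
$$H(\pi\mid X)\ge\log N!-nN\tau.\tag{6}$$

*Counting imitations.* Fix $\eta>0$. By Lemma B.2 and Assumption 1, there are a level $k$ and a finite set $V$ such that $T_k(V)/|V|\ge\tau-\eta$ and at least half of the sites $z\in V$ have $B_R(z)\subset V$. Keep $k$ and $V$ fixed.

Say that a tuple $y=(y_z)_{z\in V}$ of distinct sites *imitates* $V$ if $\|\hat P_y-P_V\|\le n^{-1/4}$. Its *pattern* is the partition of $V$ induced by its pieces. By Lemma A.1, an imitation with pattern $\mathcal P$ has $D(\hat P_y\|P_y)\ge I_{P_V}(\mathcal P)-o(1)$. Proposition B.3(a) gives
$$I_{P_V}(\mathcal P)=T_k(V)-\sum_{C\in\mathcal P}T_k(C)\ge T_k(V)-\tau(|V|-|\mathcal P|)\ge\tau|\mathcal P|-\eta|V|.$$
By Lemma A.2 and Markov's inequality, with high probability every pattern $\mathcal P$ has at most
$$\exp\Big\{n\big((\gamma-\tau)|\mathcal P|+\eta|V|+o(1)\big)\Big\}\tag{7}$$
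imitations. The lists of imitations are determined by $(X,\pi)$.

*Upper bound on the entropy.* For $gV\subset\Lambda$, put $y_g=(\sigma(gz))_{z\in V}$, and let $\mathcal P_g$ be its pattern. We have $F^{(t)}_{\sigma(x)}=X^{(t)}_{(\pi')^{-1}(x)}$, and $(X,\pi')$ has the same law as $(X,\pi)$. So the readings on $y_g$ are distributed as $n$ independent draws from $P_V$. Thus $y_g$ imitates $V$ with probability $1-o(1)$, uniformly in $g$.

Given $(X,\pi)$, describe $y_g$ by its pattern and its index in the corresponding list. If it is not an imitation, or if (7) fails, flag this and describe it in full. The expected cost of this exceptional case is $o(1)|V|\log N=o(n)$. Therefore
$$H(y_g\mid X,\pi)\le n\big((\gamma-\tau)\,\mathbb E|\mathcal P_g|+\eta|V|+o(1)\big).$$
Let $\beta\ge0$ be the average over $g$ of $1-\mathbb E|\mathcal P_g|/|V|$. Conditional independence gives $H(\pi\mid X)=H(\pi'\mid X,\pi)=H(\sigma\mid X,\pi)$. Now (4) yields
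$$H(\pi\mid X)\le nN\big((\gamma-\tau)(1-\beta)+\eta+o(1)\big).\tag{8}$$
Since $\eta$ is arbitrary, (6) and (8) prove the entropy formula. They also give $\beta\le\eta/(\gamma-\tau)+o(1)$.

*Shared sites.* Suppose $gz$ is $R$-shared and $B_R(z)\subset V$. For large $N$, the point $z$ then lies in a nonsingleton block of $\mathcal P_g$. Such blocks contain at most $2(|V|-|\mathcal P_g|)$ points in total. Summing over $g$ bounds the expected number of $R$-shared sites by $4\beta N+o(N)$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 1.** We may assume $\gamma<\infty$ by giving the estimator more samples. We may also condition on its random seed.

(a) Let $p_{ij}$ be the posterior probability that sensors $i$ and $j$ are within distance $R$. Then $\mathbb E\sum_{i<j}p_{ij}^2$ is the expected number of pairs that are this close under both $\pi$ and $\pi'$. It is $o(N)$ by Proposition C.1. By Cauchy–Schwarz, the expected sum of $p_{ij}$ over the $O(N)$ output pairs is at most $\sqrt{O(N)\,o(N)}=o(N)$.

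(b) Suppose the expected overlap is at least $\delta>0$ along a subsequence. Let $Z(\pi)$ be the set of correctly placed sensors under a maximizing affine map, with ties broken by a fixed rule. Then
$$\mathbb E|Z(\pi)\cap Z(\pi')|=\sum_i\mathbb E\big[\Pr(i\in Z(\pi)\mid X)^2\big]\ge\delta^2N.$$
So with probability at least $\delta^2/2$, the map $\sigma$ agrees with an affine bijection $x\mapsto Mx+v$ on a set $Z$ of at least $\delta^2N/2$ sites.

Let $s$ be the side of $\Lambda$. On a line in direction $j$, at most $1+s/\|Me_j\|_\infty$ sites can be mapped into $\Lambda$. Hence the entries of $M$ are at most $4/\delta^2$ in absolute value for large $N$.

Divide $\Lambda$ into subcubes of a fixed volume of at least $8/\delta^2$, apart from $o(N)$ boundary sites. At least $\delta^2N/4$ sites of $Z$ share a subcube with another site of $Z$. These sites are $R$-shared for a constant $R$, which contradicts Proposition C.1. ∎

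**Proof of Theorem 4.** Proposition C.1 covers $\tau<\gamma<\infty$. Inequality (6) holds for every $n$ and covers $\gamma=\infty$. If $\gamma\le\tau$, discard samples to obtain any limit $\gamma'>\tau$. Discarding can only increase the conditional entropy, so we may let $\gamma'\downarrow\tau$. ∎

## D Analysis of the Cohesion Graph

From now on we identify sensor $i$ with site $\pi(i)$. Let $\gamma<\infty$ and fix $k\ge2$. Assume that $\theta:=\gamma+u/k$ is none of the countably many values $\kappa(P^k_S)$. This excludes countably many $u$. Note that $\theta_N\to\theta>\gamma$.

A set of at most $k$ sites with large diameter splits into two distant parts. By Lemma A.1, there is a $b\ge1$ such that $\kappa(P_S)\le\theta/2$ whenever $|S|\le k$ and $S$ has diameter greater than $b$. Up to translation, only finitely many sets have diameter at most $b$. The values $\kappa(P_S)$ with $2\le|S|\le k$ are thus bounded away from $\theta$.

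Let $G$ join two sites of $\Gamma$ if they lie in a set $S$ with $|S|\le k$ and $\kappa(P_S)>\theta$. This is a possibly disconnected Cayley graph whose edges have length at most $b$.

Call $S\subset\Lambda$, with $2\le|S|\le k$, *faulty* if exactly one of $\kappa(\hat P_S)>\theta_N$ and $\kappa(P_S)>\theta$ holds. Since $\kappa$ is uniformly continuous, there is a $\delta>0$ such that for large $N$:

- **(D1)** Every faulty set has $\|\hat P_S-P_S\|\ge\delta$.
- **(D2)** Every faulty set of diameter greater than $b$ is $\theta_N$-cohesive under $\hat P$.

A *defect* is a site in a faulty set. Link two faulty sets if their distance is at most $R_N$, and call the connected components *clusters*. A cluster may have very large diameter.

**Proposition D.1 (Defects are rare and isolated).** *Under Assumptions 1 (domain) and 2 (mixing), with $\gamma$, $k$ and $u$ as above, there are constants $\varepsilon>0$ and $m$ such that, with high probability, there are at most $N^{1-\varepsilon}$ defects and every cluster contains at most $m$ of them.*

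*Proof. Number of defects.* By (D1), a faulty set with one piece has divergence at least $\delta^2/2$. By (D2) and Lemma A.1, a faulty set with $r\ge2$ pieces has divergence at least $\theta(r-1)-o(1)$. Lemma A.2 bounds the expected number of faulty sets by
$$N\exp\Big\{-n\big(\min\{\delta^2/2,\ \theta-\gamma\}-o(1)\big)\Big\}.$$
Since $n\ge(\log N)/(\gamma+1)$ for large $N$, Markov's inequality gives the first claim.

*Choice of constants.* Choose the following in order.

1. Set $r_0=(\theta+2)/(\theta-\gamma)$ and $M_0=\gamma r_0+1$.
2. Take $\ell$ with $\ell\min\{\delta^2,\theta\}/2>M_0+1$.
3. Take $R\ge b$ from Lemma A.1 with $K=k\ell$ and $\eta=1$.
4. Take $m'$ such that any $m'$ distinct sets of at most $k$ sites include sets $Y\cup Z_1,\dots,Y\cup Z_\ell$ in which the $Z_j$ are nonempty and are more than $R$ from each other and from $Y$. The core $Y$ may be empty.

The last choice is possible by the sunflower lemma. A large sunflower has many disjoint nonempty petals. At most $k|B_R(e)|$ of them come within distance $R$ of a given set of at most $k$ sites, so suitable petals can be chosen greedily.

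By Lemma A.2, with high probability every $U\subset\Lambda$ with at most $km'$ sites and $r$ pieces satisfies
$$D(\hat P_U\|P_U)\le\gamma r+1.\tag{9}$$

*A cluster has bounded divergence.* On this event, suppose some cluster has at least $m'$ faulty sets. Take a connected subfamily of exactly $m'$ sets, with union $U$. Let $\mathcal P$ be the partition of $U$ into its $r$ pieces.

Linked faulty sets meet a common piece. A faulty set that meets two pieces is empirically cohesive, by (D2). So cohesive sets connect all the pieces, and Lemma B.1(a) gives $I_{\hat P_U}(\mathcal P)\ge\theta_N(r-1)$. For large $N$, Lemma A.1 and (9) now give
$$\theta(r-1)-1\le D(\hat P_U\|P_U)\le\gamma r+1.$$
Hence $r\le r_0$ and $D(\hat P_U\|P_U)\le M_0$. By data processing, every subset of $U$ obeys the same bound.

*Many faulty sets force large divergence.* Choose $Y\cup Z_1,\dots,Y\cup Z_\ell$ from the subfamily as in item 4, and apply Lemma A.1 to their union.

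If $Y$ is empty, (D1) gives divergence at least $\ell\delta^2/2-1>M_0$.

If $Y$ is nonempty, each $Y\cup Z_j$ has diameter greater than $b$ and is empirically cohesive. Lemma B.1(a) gives empirical information at least $\ell\theta_N$ for the partition $\{Y,Z_1,\dots,Z_\ell\}$. The divergence is then at least $\ell\theta/2-1>M_0$.

Both cases are impossible, so we can take $m=km'$. ∎

On the event of Proposition D.1 we have the following consequences.

- **(G1)** An edge of $\hat G_k$ that is not in $G$ lies in a faulty set. So does an edge of $G$ that is missing from $\hat G_k$, provided one endpoint $x$ has $B_b(x)\subset\Lambda$. In particular, $\hat G_k$ has bounded degree.
- **(G2)** A set of diameter at most $R_N$ contains at most $m$ defects. So does a connected subgraph of $\hat G_k$ with at most $R_N/b$ vertices.

For the last assertion, follow a simple path between two defects of the subgraph. Consecutive defects on it either lie in one faulty set or are joined by edges of $G$ of total length at most $R_N$. They all belong to one cluster.

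**Proof of Theorem 2.** By (G1) and Assumption 1, the two graphs differ in $O(N^{1-\varepsilon})+o(N)$ edges. Now choose $\theta^*\in(\gamma,\tau)$. By Proposition B.3(b), each generator of the word metric lies, together with $e$, in a finite set that is $\theta^*$-cohesive at some level. Take $k_0$ larger than these finitely many sizes and levels, and such that $\gamma+1/k_0<\theta^*$. For $k\ge k_0$, the graph $G$ contains every pair at distance one. ∎

## E Analysis of Coordinate Recovery

Let $\Lambda$ be a cube in $\mathbb Z^d$. We analyze a fixed stage $k$, on the event of Proposition D.1 and for large $N$. The component of $0$ in $G$ is a connected Cayley graph $G_0$ of a subgroup $\Gamma_0\le\mathbb Z^d$.

**The selected model.** All but $o(N)$ sites are farther than $b(L+1)$ from every defect and from the complement of $\Lambda$. By (G1), their balls of radius $L$ are the same in $\hat G_k$ and in $G$. By König's lemma, a connected Cayley graph of finite degree that is not isomorphic to $G_0$ differs from it in all sufficiently large balls. So step 2 selects the first $G'$ in the enumeration that is isomorphic to $G_0$.

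This choice does not depend on $N$. By the rigidity theorem, its dimension $p$ is the rank of $\Gamma_0$. The stage is skipped if $p\le1$, so assume $p\ge2$.

**Lemma E.1 (Few points cannot cut a cube).** *Remove at most $a$ points from a cube of side $s$ in $\mathbb Z^p$, where $p\ge2$. The remainder has a subset that is connected by unit steps and fills at least a fraction $1-pa/s$ of the cube.*

*Proof.* Join two independent uniform points by changing their coordinates one at a time. Each of the $p$ legs lies on a uniform axis-parallel line, so it meets a given point with probability at most $s^{1-p}\le1/s$. The path is therefore unobstructed with probability at least $1-pa/s$. Fix a starting point that achieves at least this average. ∎

**Lemma E.2 (Charts are almost affine).** *In the setting above, each chart $\phi$ can be assigned an affine bijection $A_\phi$ from $\mathbb Z^p$ onto a coset of $\Gamma_0$ such that:*

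*(a) if $\phi'$ is a $j$-successor of $\phi$, then $A_{\phi'}(x)=A_\phi(x+e_j)$ for all $x$;*

*(b) if no defect is within distance $bL$ of $\phi(0)$, then $\phi(0)=A_\phi(0)$.*

*Proof. Local rigidity.* Let $W_\rho$ be the ball of radius $\rho$ about $0$ in $G'$, and let $E=\{-1,0,1\}^p$. We claim that for some fixed $\rho$, every injective edge-preserving map from $W_\rho$ into $G$ agrees on $E$ with an affine bijection onto a coset of $\Gamma_0$.

Otherwise, translate a sequence of counterexamples so that they fix $0$, and take a pointwise limit along a subsequence. This gives an injective edge-preserving map $G'\to G_0$ that agrees on $E$ with no such affine map. Both graphs are regular of the same finite degree, so the map takes each neighborhood onto a neighborhood. By connectedness it is an isomorphism. This contradicts the rigidity theorem.

*One affine map on most of a cube.* Let $J$ be a cube centered at $0$ with a fixed side $s\ge10(1+pm|W_\rho|)$. For large $N$ we have $J+W_\rho\subset W$. The image of a chart $\phi$ is connected and has $O(L^p)=o(R_N)$ vertices. By (G2), it contains at most $m$ defects.

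Call $x\in J$ *clean* if $\phi(x+W_\rho)$ contains no defect. At most $m|W_\rho|$ points are not clean. At a clean point $x$, (G1) and local rigidity show that $\phi$ is affine on $x+E$. Two clean points one unit step apart have the same affine map, because the overlap of their copies of $E$ affinely spans $\mathbb Z^p$.

By Lemma E.1, $\phi$ agrees with a single affine map $A_\phi$ on at least $9/10$ of $J$. This map is unique, since two distinct affine maps agree on at most a fraction $1/s\le1/10$ of $J$.

For (a), the maps $A_{\phi'}$ and $A_\phi(\cdot+e_j)$ agree on at least $7/10$ of $J$, so they are equal. For (b), induction along paths from $0$, using (G1), shows that $\phi(W)$ lies within distance $bL$ of $\phi(0)$ and contains no defect. Every point of $J$ is then clean, so $\phi=A_\phi$ on $J$. ∎

**Lemma E.3 (One component covers almost every site).** *In the setting above, if $\Gamma_0=\mathbb Z^d$, some component of the chart graph has $N-o(N)$ distinct centers.*

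*Proof.* Fix an isomorphism $\alpha:G'\to G$ with $\alpha(0)=0$. By the rigidity theorem, $\alpha\in\mathrm{GL}_d(\mathbb Z)$. Call $y\in\mathbb Z^d$ *free* if $\alpha(y)$ is farther than $b(L+1)$ from every defect and from the complement of $\Lambda$. By (G1), each free $y$ gives a chart $x\mapsto\alpha(x+y)$. Free points one unit step apart give adjacent charts.

Set $s=L^{d+1}$ and $J_y=y+\{0,\dots,s-1\}^d$. Let $\Lambda^-$ be the subcube obtained by removing a boundary layer of width $s^2$ from $\Lambda$. Any two sites of $\Lambda^-$ are joined by unit steps inside $\Lambda^-$, and $\alpha^{-1}$ turns each step into a bounded number of unit steps. Thus the cubes $J_y$ with $\alpha(y)\in\Lambda^-$ are connected by unit shifts, through cubes whose images stay at distance of order at least $s^2$ from the complement of $\Lambda$.

Consider any of these cubes. The neighborhood of radius $b(L+1)$ of its image has diameter $O(s)=o(R_N)$, so it contains at most $m$ defects by (G2). The cube therefore has $O(L^d)$ points that are not free. By Lemma E.1, it contains a connected free set filling a fraction $1-O(1/L)$ of it.

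These sets intersect for cubes that differ by a unit shift. All of them therefore lie in one component of the chart graph. If every point of $J_y$ is free, this component includes the chart of $y$. That happens whenever $\alpha(y)\in\Lambda^-$ is farther than $s^2$ from all defects. The excluded sites number $O(s^2N^{1-1/d}+s^{2d}N^{1-\varepsilon})=o(N)$. ∎

**Proof of Theorem 3.** Almost every $u$ avoids the exceptional values at all stages. Fix such a $u$. With high probability, the conclusion of Proposition D.1 holds at every stage $k\le k_0$, where $k_0$ is given by Theorem 2.

Consider a stage that reaches step 3, and a component of its chart graph with root $\phi_0$. By Lemma E.2(a), every chart in the component satisfies $A_\phi(0)=A_{\phi_0}(t(\phi))$. Only $o(N)$ sites are within distance $bL$ of a defect. For every chart centered outside this exceptional set, Lemma E.2(b) gives
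$$\phi(0)=A_{\phi_0}(t(\phi)).\tag{10}$$

If $\Gamma_0\ne\mathbb Z^d$, some $e_j$ lies outside $\Gamma_0$. A coset then contains no two sites that are consecutive in direction $j$, so it has at most $(1/2+o(1))N$ sites in $\Lambda$. By (10), no component has more than $2N/3$ centers, and the algorithm continues.

If $\Gamma_0=\mathbb Z^d$, then $p=d\ge2$. By Lemma E.3, the algorithm stops with $N-o(N)$ centers. By (10), its layout has overlap $1-o(1)$. Theorem 2 shows that such a stage occurs by $k_0$.

It remains to bound the running time. At each stage $k\le k_0$, the graph $\hat G_k$ is built in $O(nN^k)$ operations and has bounded degree. Step 2 examines boundedly many models. A model ball is connected and has $L^{O(1)}$ vertices, so it has at most $\exp(L^{O(1)})=N^{o(1)}$ edge-preserving maps into $\hat G_k$ with a given center. The isomorphism tests, the list of charts and the chart graph therefore take polynomial time. The exponent is bounded in terms of $k_0$, which does not depend on $u$. Averaging the success probability over $u$ by dominated convergence completes the proof. ∎
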